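\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,geometry,amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\SP}{\mathcal S^+}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\phi_{\|\,\|}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{A note on the worst-case convergence of ergodicity coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
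\maketitle

\begin{abstract}
We study how slowly the ergodicity coefficients $\ph$ and $\tau_{n-1}$ of the powers of an $n\times n$ stochastic matrix $A$ can decay. If all eigenvalues of $A$ but one have modulus at most $r<1$, we prove that the largest possible value of $\tau_{n-1}(A^k)$ is the binomial probability $\PP(\Bin(k,1-r)<n-1)$, up to a factor $e^{o(n)}$ which is uniform in $k$ and $r$. No reversibility is assumed. This gives an asymptotically optimal lower bound for the subdominant eigenvalue, and shows that the largest mixing time is $(1+o(1))\,n/(1-r)$ as $n\to\infty$. Bounds using only the spectrum and the contraction property give $1+r$ times this value. The analogous estimate holds for $\ph$, with any H\"older norm, when $o(n)$ dominant eigenvalues are deflated. When their number is proportional to $n$, we construct stochastic matrices for which the estimate fails and the factor $1+r$ does occur.
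\end{abstract}

\section{Introduction}
An ergodicity coefficient measures how far a stochastic matrix is from having rank one. In linear algebra such coefficients serve as upper bounds for the non-dominant eigenvalues, and the bounds become accurate when they are evaluated on a high power of the matrix. This note is concerned with how high that power has to be.

We consider the two coefficients studied by Tudisco in \cite{tudisco}. The first is defined through a vector norm, and the second, for a column stochastic matrix, through a deflation:
$$
\ph(W,A)=\max_{\substack{x\in\CC^n,\ \|x\|\le1\\ W^*x=0}}\|x^*A\|,\qquad\qquad
\tau_{n-1}(A)=1-\sum_{i=1}^n\min_j a_{ij}\, .
$$
Let $W_t$ span the Jordan space of the first $t$ distinct eigenvalues of $A$, ordered by decreasing modulus. Then $\ph(W_t,A^k)^{1/k}$ is an upper bound for $|\lambda_{t+1}|$ \cite[Thm.\ 7.4]{ipsen}, and it is shown in \cite[Thm.\ 2.4]{tudisco}, extending \cite{rothblum}, that
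\begin{equation}\label{lim1}
|\lambda_{t+1}|=\lim_{k\to\infty}\ph(W_t,A^k)^{1/k}.
\end{equation}
Similarly, if the eigenvalues are counted with multiplicity, then by \cite{haviv}
\begin{equation}\label{lim2}
|\lambda_2|\le\tau_{n-1}(A^k)^{1/k},\qquad |\lambda_2|=\lim_{k\to\infty}\tau_{n-1}(A^k)^{1/k}.
\end{equation}
These limits come without a rate. By themselves they do not turn a computed coefficient into a lower bound for the eigenvalue.

A standard example restricts what can be hoped for. Take the pure birth chain, which moves along a path of $n$ states, stays put with probability $r$ at each step, and is absorbed at the end. It has $\lambda_2=r$ and $\tau_{n-1}(A^k)=\beta(k,n-1,r)$, where
$$
\beta(k,m,r)=\PP\bigl(\Bin(k,1-r)<m\bigr)=\sum_{i=0}^{m-1}\binom ki(1-r)^ir^{k-i}.
$$
Thus the coefficient can stay close to one until $k\approx n/(1-r)$.

The known estimates in the other direction match this example only under additional hypotheses. Jerison \cite{jerison} bounds the mixing time of a general chain in terms of $n$ and $r=|\lambda_2|$, with an extra factor of order $\log\frac1{1-r}$. For reversible chains with nonnegative eigenvalues he obtains a sharp comparison with a sum of geometric variables, building on work of Diaconis, Fill and Miclo (see \cite{fill,miclo}). To our knowledge the strongest general method is that of Szehr, Reeb and Wolf \cite{srw}, which is based on Blaschke products and uses only the spectrum and the boundedness of the powers. Up to subexponential factors it leads to the first of the two quantities
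\begin{equation}\label{two}
\inf_{r<s\le1}s^k\Bigl(\frac{1-rs}{s-r}\Bigr)^{n},\qquad\qquad
\inf_{r<s\le1}s^k\Bigl(\frac{1-r}{s-r}\Bigr)^{n},
\end{equation}
whereas the birth chain corresponds to the second. The first begins to decay only at $k=n(1+r)/(1-r)$, which for $r$ near one is twice the time of the birth chain. For general contractions it cannot be improved in the exponent, because of the classical model operators \cite{ptak,srw}.

We show that, for stochastic matrices, the second quantity is the correct one. In Section \ref{sec:phi} we prove that for every $\eps>0$ there is $\gamma>0$ such that
\begin{equation}\label{main}
\ph(W_t,A^k)\le e^{\eps n}\,\beta(k,n-p,r)
\end{equation}
for all $k$ and all H\"older norms, whenever $A$ is stochastic, $|\lambda_{t+1}|\le r<1$, and $W_t$ has rank $p\le\gamma n$ (Theorem \ref{thm:main}). The birth chain attains \eqref{main} up to the factor $2e^{\eps n}$. Nonnegativity enters the proof in two ways. It allows us to reflect in the Gershgorin circles of $A$, one variable for each column, instead of reflecting in the unit circle. It also allows us to estimate the resulting determinants by counting closed walks. We end that section with an example showing that the restriction on $p$ cannot be dropped (Proposition \ref{prop:example}).

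In Section \ref{sec:tau} we turn to $\tau_{n-1}$. We find the worst-case limit of $\tau_{n-1}(A^k)^{1/k}$ when $n\to\infty$ and $k$ is proportional to $n$. We also prove that, for large $n$, the condition $\tau_{n-1}(A^k)\ge\frac12$ forces
$$
|\lambda_2|\ \ge\ 1-(1+o(1))\,\frac nk\, ,
$$
and that the constant $1$ in front of $n/k$ is optimal. Finally we apply this to the linear system of \cite[Thm.\ 3.6]{tudisco}.

\subsubsection*{Notation}
The set of nonnegative column stochastic matrices is $\SP$, and $A$ is called \emph{stochastic} if $A$ or $A^\T$ belongs to $\SP$. We write $\one$ for the all-ones vector, $e_j$ for the canonical vectors and $\adj$ for the adjugate. A H\"older norm is any of the norms $\|\,\|_1,\dots,\|\,\|_\infty$ with real exponent in $[1,\infty]$. For the two extreme ones we write $\phi_1$ and $\phi_\infty$. A walk $i_0,\dots,i_j$ has length $j$ and weight $a_{i_0i_1}\cdots a_{i_{j-1}i_j}$. Throughout, $0<r<1$ and $k\ge1$. We often use the expansion
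$$\log\det(I-zM)=-\sum_{j\ge1}\frac{z^j}{j}\tr M^j,$$
both formally and for $|z|\rho(M)<1$.

\section{Ergodicity coefficients for the powers of a stochastic matrix}\label{sec:phi}
In this section $\lambda_1,\lambda_2,\dots$ are the distinct eigenvalues of $A$, in order of decreasing modulus. The columns of $W_t$, $t\ge1$, are a basis of the Jordan space of $\lambda_1,\dots,\lambda_t$. Their number is $p$, and $m=n-p$. We first record the standard example.

\begin{proposition}\label{prop:birth}
Let $1\le p<n$ and define $E\in\SP$ by
$$Ee_j=re_j+(1-r)e_{j+1}\quad(j\le m),\qquad Ee_j=e_j\quad(j>m).$$
Then $A=E^\T$ has $\lambda_1=1$ with multiplicity $p$ and $\lambda_2=r$. Moreover $\ph(W_1,A^k)\ge\frac12\beta(k,m,r)$ for every H\"older norm.
\end{proposition}
\begin{proof}
The spectrum is on the diagonal. Every solution of $Ah=h$ has $h_1=h_{m+1}$, so $x=\frac12(e_1-e_{m+1})$ satisfies $W_1^*x=0$ and $\|x\|\le1$. Entry $m+1$ of $x^*A^k$ is $-\frac12\beta(k,m,r)$.
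\end{proof}

The following form of Chernoff's bound relates $\beta$ to the second quantity in \eqref{two}.

\begin{lemma}\label{lem:bin}
Let $m\ge2$ and $h=m-1$. Put $s=1$ if $k(1-r)\le h$, and $s=rk/(k-h)$ otherwise. Then $r<s\le1$ and
$$\beta(k,m,r)\le s^k\Bigl(\frac{1-r}{s-r}\Bigr)^{h}\le m^2\beta(k,m,r).$$
\end{lemma}
\begin{proof}
Let $X=\Bin(k,1-r)$ and $x=(s-r)/(1-r)\le1$. The first inequality is $\PP(X\le h)\le x^{-h}\EE x^X$. If $k(1-r)\le h$, Markov's inequality gives $\PP(X\le h)\ge1/m$, and the second inequality follows. Otherwise the middle term equals $\PP(X=h)/\PP(Y=h)$, where $Y=\Bin(k,h/k)$. Again $\PP(Y\le h)\ge1/m$, and $h$ is a mode of $Y$, so $\PP(Y=h)\ge1/m^2$.
\end{proof}

It is convenient to estimate one entry of $x^*A^k$ at a time, in the following setting.

\begin{definition}
Let $A\in\SP$ have order $n=m+p$, with $m\ge2$ and $p\ge1$, and let $u,v\in\CC^n$ satisfy $\|u\|_\infty\le1$, $\|v\|_1\le1$. The triple $(A,u,v)$ is \emph{of type $(m,p,r)$} if
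$$\det(wI-A)=q(w)\prod_{i=1}^p(w-\mu_i),\qquad q(w)=\prod_{i=1}^m(w-\nu_i),\qquad|\nu_i|\le r,$$
and $u^\T A^jq(A)v=0$ for every $j\ge0$.
\end{definition}

For such a triple we put $g(w)=u^\T(wI-A)^{-1}v$. The matrix $(wI-A)^{-1}(q(w)I-q(A))$ is a polynomial in $w$, hence $q(w)g(w)$ is a polynomial as well. In particular $g$ is holomorphic for $|w|>r$, and
$$u^\T A^kv=\frac1{2\pi\mathrm i}\oint_{|w|=s}w^kg(w)\,dw\qquad(s>r).$$
The mean of $|w-\nu_i|^{-2}$ over $|w|=s$ is at most $1/(s^2-r^2)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cauchy}
|u^\T A^kv|\le\frac{s^k}{s-r}\,\max_{|w|=s}\bigl|(w-\nu_1)(w-\nu_2)g(w)\bigr|.
\end{equation}
Since $|\mu_i|\le1$, we also have
\begin{equation}\label{trace}
\tr A^j\le p+nr^j\qquad(j\ge1).
\end{equation}

The bound for $g$ rests on three lemmas. The first uses the reflection of a polynomial in the torus, a familiar device in function theory on the polydisc \cite[Ch.\ 5]{rudin}.

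\begin{lemma}\label{lem:reflect}
Let $(A,u,v)$ be of type $(m,p,r)$. Let $D=\diag(d_i)$, where $0\le d_i\le a_{ii}$ and $d_i<\varrho<s\le1$, and set
$$K=\diag(\kappa_i),\qquad\kappa_i=\frac{\varrho-d_i}{1-d_i},\qquad\tilde A=D+(A-D)K^2.$$
Then $0\le\tilde A\le A$ entrywise, $\|\tilde A\|_1\le\varrho$, and for $|w|=s$
$$|q(w)g(w)|\le\Bigl(\frac2{s-\varrho}\Bigr)^{p+1}\frac{|\det(wI-\tilde A)|}{\det K}\, .$$
\end{lemma}
\begin{proof}
For $z\in\CC^n$ let $A(z)=D+(A-D)K\diag(z)$. On the closed unit polydisc we have $\|A(z)\|_1\le\varrho$. As $0<\kappa_i<1$ and $\tilde A=A(\kappa)$, the first two claims follow.

Fix $w$ with $|w|>\varrho$ and consider
$$P(z)=\det(wI-A(z)),\qquad Q(z)=u^\T\adj(wI-A(z))\,v.$$
On the closed polydisc $P$ has no zeros and $|Q|\le|P|/(|w|-\varrho)$. The variable $z_i$ occurs in one column only, so $Q$ has degree at most one in it. Hence
$$Q^*(z)=z_1\cdots z_n\,\overline{Q(1/\bar z_1,\dots,1/\bar z_n)}$$
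is a polynomial, and $|Q^*|=|Q|$ on the torus. By the maximum principle applied to $Q^*/P$, we have $|Q^*|\le|P|/(|w|-\varrho)$ on the whole polydisc. Take $z=\kappa$. Since $A(1/\kappa_1,\dots,1/\kappa_n)=A$, we obtain
\begin{equation}\label{adj}
|u^\T\adj(wI-A)v|\le\frac{|\det(wI-\tilde A)|}{(|w|-\varrho)\det K}\qquad(|w|>\varrho).
\end{equation}

The left side of \eqref{adj} is $|q(w)g(w)|\prod_i|w-\mu_i|$, and it remains to remove the last $p$ factors. Let $s_0=(s+\varrho)/2$. Put $\ell_i(w)=w-\mu_i$ if $|\mu_i|\le s_0$, and $\ell_i(w)=(\bar\mu_iw-s_0^2)/s_0$ otherwise. In both cases $|\ell_i(w)|=|w-\mu_i|$ for $|w|=s_0$, and $|\ell_i(w)|\ge s-s_0$ for $|w|=s$. The function
$$\frac{q(w)g(w)\prod_i\ell_i(w)}{\det(wI-\tilde A)}$$
is holomorphic for $|w|\ge s_0$ and vanishes at infinity. By \eqref{adj} it is bounded by $1/((s_0-\varrho)\det K)$ on $|w|=s_0$, and hence also on $|w|=s$.
\end{proof}

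The other two lemmas concern closed walks; the expansions they use are those of the theory of Markov loop measures \cite{lejan}. We fix $0<\alpha\le\frac14$ and $0<\eta\le\alpha/4$, we assume $\alpha\le r<s\le1-\alpha$, and we set
\begin{equation}\label{param}
\hat s=s+\eta,\qquad d_i=\min\{a_{ii},\,r-\eta^2\},\qquad D=\diag(d_i),\qquad B=(A-D)(I-D)^{-1}.
\end{equation}
Note that $B\in\SP$ and $r+\eta\le\hat s\le1-\alpha/2$. The expression ``$J$ large'' means that the integer $J$ exceeds a bound depending only on $\alpha$ and $\eta$.

\begin{lemma}\label{lem:walks}
For every large $J$ there is $\gamma=\gamma(\alpha,\eta,J)>0$ such that, if $A\in\SP$ satisfies \eqref{trace} with $p\le\gamma n$, then
$$\sum_{j=1}^J\frac{\hat s^{-j}-1}{j}\bigl(2\tr A^j-\tr D^j-nr^j\bigr)\le8\eta n .$$
\end{lemma}
\begin{proof}
Let $A_{(i)}$ be obtained from $A$ by deleting row and column $i$. Then $c_{ij}=\tr A^j-\tr A_{(i)}^j$ is the total weight of the closed walks of length $j$ that visit $i$. By rotating such a walk to start at $i$, we see that $c_{ij}\le j(A^j)_{ii}\le j$. A closed walk which is not constant visits at least two indices, so
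$$2\tr A^j-\sum_ia_{ii}^j\le\sum_ic_{ij}.$$
The sum in the statement is therefore at most $\sum_i\Delta_i$, where
$$\Delta_i=\sum_{j=1}^J\frac{\hat s^{-j}-1}{j}\bigl(c_{ij}+a_{ii}^j-d_i^j-r^j\bigr)\le2J\alpha^{-J}.$$

Let $f_{ij}$ be the weight of the walks of length $j$ from $i$ whose first return to $i$ is at the last step, and put $f_i(z)=\sum_{j=1}^Jf_{ij}z^j$. Modulo $z^{J+1}$, decomposition at the returns and Cramer's rule give
$$\frac1{1-f_i(z)}\equiv\sum_{j\ge0}(A^j)_{ii}z^j=\frac{\det(I-zA_{(i)})}{\det(I-zA)} .$$
Thus $-\log(1-f_i(z))$ has nonnegative coefficients, and those of degree $j\le J$ are $c_{ij}/j$. Set $r'=r+\eta^2<\hat s$, and call $i$ \emph{good} if $f_i(1/r')\le1$ and \emph{bad} otherwise.

Suppose that $i$ is good. The function $1-f_i$ is concave and nonnegative on $[1,1/r']$, and it is positive on $[1,1/r')$. Hence
$$\sum_{j=1}^J\frac{\hat s^{-j}-1}{j}\,c_{ij}\le\log\frac{1-f_i(1)}{1-f_i(1/\hat s)}\le\log\frac{1-r'}{1-r'/\hat s}\le\log\frac{1-r}{1-r/\hat s}+2\eta .$$
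The last logarithm equals $\sum_{j\ge1}(\hat s^{-j}-1)r^j/j$. As $r/\hat s\le1-\eta$, the terms with $j>J$ contribute at most $\eta$ when $J$ is large. Moreover $a_{ii}=f_{i1}\le r'$, so $a_{ii}-d_i\le2\eta^2$ and
$$\sum_{j\ge1}\frac{a_{ii}^j-d_i^j}{j\hat s^j}=\log\frac{\hat s-d_i}{\hat s-a_{ii}}\le\frac{2\eta^2}{\eta-\eta^2}\le4\eta .$$
Altogether $\Delta_i\le7\eta$.

Suppose now that $i$ is bad. Consider the random walk on the integers which starts at $0$ and makes a step $l\in\{1,\dots,J\}$ with probability $f_{il}(r')^{-l}/f_i(1/r')$. We have $(A^j)_{ii}\ge\sum_{l\le\min\{j,J\}}f_{il}(A^{j-l})_{ii}$. By induction, $(A^j)_{ii}(r')^{-j}$ is at least the probability that this walk visits $j$. The walk visits one of any $J$ consecutive positive integers. Summing over the bad indices and using \eqref{trace}, we see that for every $L\ge1$ their number is at most
$$\sum_{j=L}^{L+J-1}\frac{\tr A^j}{(r')^j}\le J\Bigl(p\,\alpha^{-L-J}+n(1+\eta^2)^{-L}\Bigr).$$
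Choose first $L$ large and then $\gamma$ small, so that this is at most $\eta n/(2J\alpha^{-J})$. The bad indices then contribute at most $\eta n$ to $\sum_i\Delta_i$.
\end{proof}

\begin{lemma}\label{lem:jumps}
Let $A\in\SP$ and $\hat\Theta=\diag(\hat\theta_i)$, where $\hat\theta_i=(\hat s-d_i)/(1-d_i)$. For $J$ large,
$$\log\det(I-B\hat\Theta)\le\sum_{j=1}^J\frac{\hat s^{-j}-2}{j}\bigl(\tr A^j-\tr D^j\bigr)+\eta n .$$
\end{lemma}
\begin{proof}
For a word $\omega=(i_1,\dots,i_l)$, $l\ge1$, put $b(\omega)=\frac1l\,b_{i_1i_2}b_{i_2i_3}\cdots b_{i_li_1}$. Let $X_\omega$ be a sum of $l$ independent geometric variables on $\{1,2,\dots\}$ with generating functions $(1-d_{i_h})z/(1-d_{i_h}z)$, $h=1,\dots,l$. Take logarithms of determinants in the identity
$$I-zA=\bigl(I-zB(I-D)(I-zD)^{-1}\bigr)(I-zD)$$
and compare coefficients. This gives
\begin{equation}\label{jump}
\frac{\tr A^j-\tr D^j}{j}=\sum_\omega b(\omega)\,\PP(X_\omega=j).
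\end{equation}
Since $\hat\theta_i\le\hat s<1$, we also have
$$\log\det(I-B\hat\Theta)=-\sum_\omega b(\omega)\Pi_\omega,\qquad\Pi_\omega=\prod_{h=1}^l\hat\theta_{i_h}=\frac1{\EE\,\hat s^{-X_\omega}}\, .$$

We compare $-\Pi_\omega$ with $Y_\omega=\EE[\hat s^{-X_\omega}-2;\ X_\omega\le J]$. Let $l_0=\lceil2/\alpha\rceil$. If $l>l_0$, then $\hat s^{-X_\omega}\ge\hat s^{-l}\ge2$, so $-\Pi_\omega\le0\le Y_\omega$. If $l\le l_0$, the inequality $-\Pi\le\Pi^{-1}-2$ gives
$$-\Pi_\omega\le Y_\omega+\EE[\hat s^{-X_\omega};\ X_\omega>J].$$
As $d_i\le\hat s-\eta$, the last term is at most
$$(1-\eta/2)^J\,\EE(\hat s-\eta/2)^{-X_\omega}\le(1-\eta/2)^J(2/\eta)^{l_0},$$
which is at most $\eta/l_0$ for $J$ large. The words with $l\le l_0$ have total weight $\sum_{l\le l_0}\tr B^l/l\le nl_0$. Summing over $\omega$ and using \eqref{jump} proves the lemma.
\end{proof}

We now combine the three lemmas, for $r$ and $s$ away from $0$ and $1$.

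\begin{lemma}\label{lem:middle}
For all $0<\alpha\le\frac14$ and $\eps>0$ there is $\gamma>0$ with the following property. If $(A,u,v)$ is of type $(m,p,r)$, $p\le\gamma n$ and $\alpha\le r<s\le1-\alpha$, then for every $k$
$$|u^\T A^kv|\le e^{\eps n}s^k\Bigl(\frac{1-r}{s-r}\Bigr)^{m-1}.$$
\end{lemma}
\begin{proof}
Choose $\eta\le\alpha/4$ with $(15+4\alpha^{-2})\eta\le\eps/2$, and then fix a large $J$. Below, the constants in $O(p)$ depend only on $\alpha$, $\eta$ and $J$. We use the notation \eqref{param} and that of Lemma \ref{lem:reflect}, with $\varrho=s-2\eta^3$. Note that $\varrho-d_i\ge\eta^2/2$.

We first pass from a complex $w$ with $|w|=s$ to the real point $s$. Let
$$q_0(w)=\prod_{i=3}^m(w-\nu_i),\qquad S_j=\sum_{i=3}^m\nu_i^j,\qquad e_j=nr^j-\tr A^j .$$
Then
$$\log\frac{|\det(wI-\tilde A)|}{|q_0(w)|}=(p+2)\log s+\operatorname{Re}\sum_{j\ge1}\frac{S_j-\tr\tilde A^j}{jw^j}\, .$$
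We have $|S_j-\tr A^j|\le p+2$ and $|S_j|\le(m-2)r^j$, while $0\le\tr\tilde A^j\le\min\{\tr A^j,n\varrho^j\}$. Therefore
$$|S_j-\tr\tilde A^j|\le(m-2)r^j-\tr\tilde A^j+\begin{cases}-e_j+2(p+2),&j\le J,\\ 2n\varrho^j,&j>J.\end{cases}$$
For $J$ large, $2\sum_{j>J}(\varrho/s)^j\le\eta$. Also $e_j\ge-p$ by \eqref{trace}, so that $-e_js^{-j}\le-e_j\hat s^{-j}+O(p)$ for $j\le J$. Summing the series and applying Lemma \ref{lem:reflect}, we get
\begin{equation}\label{step1}
\log\bigl|(w-\nu_1)(w-\nu_2)g(w)\bigr|\le\log\frac{\det(sI-\tilde A)}{(s-r)^{m-2}\det K}-\sum_{j=1}^J\frac{e_j}{j\hat s^j}+\eta n+O(p).
\end{equation}

Next we rewrite the determinant. As $\tilde A=D+B(I-D)K^2$,
$$\frac{\det(sI-\tilde A)}{\det K}=\det(I-D)\,\det(I-B\Theta)\prod_{i=1}^n\frac{s-d_i}{\varrho-d_i},\qquad\Theta=\diag(\theta_i),\quad\theta_i=\frac{(\varrho-d_i)^2}{(1-d_i)(s-d_i)}\, .$$
Each factor of the product is at most $1+4\eta$. Moreover $0\le\hat\theta_i-\theta_i\le(\eta+4\eta^3)/\alpha\le2\eta/\alpha$, which implies
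$$\tr(B\hat\Theta)^l-\tr(B\Theta)^l\le nl\,\hat s^{\,l-1}\,2\eta/\alpha .$$
Dividing by $l$ and summing over $l$, we obtain
\begin{equation}\label{step2}
\log\frac{\det(sI-\tilde A)}{\det K}\le\log\det(I-D)+\log\det(I-B\hat\Theta)+(4+4\alpha^{-2})\eta n .
\end{equation}

Finally, for $J$ large,
$$\log\det(I-D)-n\log(1-r)\le\sum_{j=1}^J\frac{nr^j-\tr D^j}{j}+\eta n .$$
Add the inequality of Lemma \ref{lem:jumps} and subtract $\sum_{j\le J}e_j/(j\hat s^j)$ from both sides. Collecting the coefficients of $\tr A^j$, $\tr D^j$ and $nr^j$, and then using Lemma \ref{lem:walks}, we find
\begin{multline}\label{step3}
\log\det(I-D)+\log\det(I-B\hat\Theta)-\sum_{j=1}^J\frac{e_j}{j\hat s^j}-n\log(1-r)\\
\le\sum_{j=1}^J\frac{\hat s^{-j}-1}{j}\bigl(2\tr A^j-\tr D^j-nr^j\bigr)+2\eta n\le10\eta n .
\end{multline}
By \eqref{step1}--\eqref{step3}, if $\gamma$ is so small that the term $O(p)$ is at most $\eps n/2$, then
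$$\bigl|(w-\nu_1)(w-\nu_2)g(w)\bigr|\le e^{\eps n}\frac{(1-r)^n}{(s-r)^{m-2}}\qquad(|w|=s).$$
The claim follows from \eqref{cauchy}.
\end{proof}

We can now prove the main result. Observe that $\gamma$ depends neither on $k$ nor on $r$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\gamma>0$ with the following property. Let $A$ be a stochastic matrix of order $n$, let $W_t$ have rank $p$ with $1\le p\le\gamma n$, and let $|\lambda_{t+1}|\le r<1$. Then, for every $k$ and every H\"older norm,
$$\ph(W_t,A^k)\le e^{\eps n}\,\beta(k,n-p,r).$$
\end{theorem}
\begin{proof}
Let $\alpha=\min\{\frac14,\frac\eps6\}$. Since $n\ge1/\gamma$, we may take $n$ as large as we need. We claim that, if $\gamma$ is small enough, every triple of type $(m,p,r)$ with $p\le\gamma n$ satisfies
\begin{equation}\label{claim}
|u^\T A^kv|\le e^{5\alpha n}s^k\Bigl(\frac{1-r}{s-r}\Bigr)^{m-1}\qquad\text{for all } r<s\le1 .
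\end{equation}
We distinguish three cases, and use $(1-\alpha)^{-1}\le e^{4\alpha/3}$ in each of them.

If $r\le\alpha$, the polynomial $qg$ is bounded by $\alpha^{-1}(1+2\alpha)^m$ on the circle $|w|=1+\alpha$, and hence inside it. By \eqref{cauchy}, the claim holds with the factor $\alpha^{-1}(1+2\alpha)^n(1-\alpha)^{-n}$, which is at most $e^{5\alpha n}$ for large $n$.

If $\alpha\le r\le1-\alpha$, we apply Lemma \ref{lem:middle} with $(\alpha^2,\alpha)$ in place of $(\alpha,\eps)$, at the radius $s'=\min\{s,1-\alpha^2\}$. As $s'\le s$ and $s'-r\ge(1-\alpha)(s-r)$, the claim holds with the factor $e^{\alpha n}(1-\alpha)^{-n}$.

If $r>1-\alpha$, let $b$ be the least integer with $r^b\le1-\alpha$, so that $r^b>(1-\alpha)^2$. Write $k=bk'+c$ with $0\le c<b$. The polynomial $\prod_i(w^b-\nu_i^b)$ is a multiple of $q(w)$, so $(A^b,u,A^cv)$ is of type $(m,p,r^b)$. We apply the second case to this triple, with exponent $k'$ and radius $s^b$; the bound is trivial if $k'=0$. Since
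$$s^{bk'}\le r^{-b}s^k,\qquad\frac{1-r^b}{s^b-r^b}\le r^{-b}\,\frac{1-r}{s-r}\, ,$$
the claim holds with the factor $e^{\alpha n}(1-\alpha)^{-3n}\le e^{5\alpha n}$.

Now let $A$ be as in the statement, and let $q$ be the factor of its characteristic polynomial belonging to $\lambda_{t+1},\lambda_{t+2},\dots$. The range of $q(A)$ is spanned by $W_t$. Hence $W_t^*x=0$ implies $x^*q(A)=0$. Assume also $\|x\|\le1$. Then $(A,\bar x,e_j)$ is of type $(m,p,r)$ if $A\in\SP$, and $(A^\T,e_j,\bar x/n)$ is of that type if $A^\T\in\SP$. In both cases \eqref{claim} and Lemma \ref{lem:bin} bound each entry of $x^*A^k$ by $n^3e^{5\alpha n}\beta(k,m,r)$. The theorem follows because $n^4\le e^{\alpha n}$ for large $n$.
\end{proof}

\subsubsection*{On the number of deflated eigenvalues}
The limit \eqref{lim1} holds for every $t$, and one may ask whether Theorem \ref{thm:main} does too. It does not. When $p$ is comparable with $n$, stochastic matrices reproduce the delay by the factor $1+r$ which is visible in \eqref{two}. The construction places the classical extremal operator, the backward shift on a space of rational functions \cite{ptak,srw}, inside a stochastic matrix of comparable order.

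\begin{proposition}\label{prop:example}
For every $0<r<1$ there is an integer $C\ge2$ with the following property. For every $m\ge2$ there is $A\in\SP$ of order $n=2Cm$ which has $r$ as an eigenvalue of multiplicity $m$, all other eigenvalues being of larger modulus. If $W_t$ spans the Jordan space of these other eigenvalues, then
\begin{enumerate}
\item $\displaystyle\liminf_{k\to\infty}\ \phi_\infty(W_t,A^k)/\beta(k,m,r)\ge(1-r)(1+r)^{m-1}$;
\item for fixed $0<\xi<\frac{1+r}{1-r}$ and $k=\lfloor\xi m\rfloor$, we have $\phi_\infty(W_t,A^k)^{1/k}\to1$ as $m\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $C\ge2$ with $eC(1+r)r^{C-1}\le\frac14$, and let $N=Cm$. Divide $z^N$ by $(z-r)^m$:
$$z^N=(z-r)^mh(z)+c(z),\qquad h(z)=\sum_{i=0}^{N-m}\binom{m-1+i}{i}r^iz^{N-m-i},\qquad c(z)=\sum_{j<m}c_jz^j .$$
Taylor's formula at $r$ gives
$$\max\Bigl\{r^N,\ \sum_j|c_j|\Bigr\}\le\sum_{i<m}\binom Nir^{N-i}(1+r)^i\le\bigl(eC(1+r)r^{C-1}\bigr)^m\le\tfrac14 .$$
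Define $\hat c(z)=\sum_{j<m}\hat c_jz^j$ by $\hat c_j=|c_j|$ for $j\ge1$ and $\hat c(1)=1$, so that $\hat c_0\ge\frac34$. Let $T$ and $\hat T$ be the companion matrices of $z^N-c(z)$ and $z^N-\hat c(z)$. They have ones on the superdiagonal, and the coefficients of $c$ and $\hat c$, respectively, in the last row. The matrix
$$P=\frac12\begin{bmatrix}\hat T+T&\hat T-T\\ \hat T-T&\hat T+T\end{bmatrix}$$
is nonnegative, row stochastic and similar to $\hat T\oplus T$. We take $A=P^\T$.

For $|z|\le r$ we have $|\hat c(z)|\ge\frac12>|z|^N$, so the eigenvalues of $\hat T$ have modulus larger than $r$. The coefficients of $h(ry)$ are positive and strictly decreasing in the degree of $y$. By the Enestr\"om--Kakeya theorem the zeros of such a polynomial lie in $|y|>1$. This proves the claim about the spectrum.

Now let
$$F(z)=\frac{(z-r)^{m-1}}{(1-rz)^m}=\sum_{j\ge0}f_jz^j .$$
On the unit circle $|F|\le(1-r)^{-1}$, so $|f_j|\le(1-r)^{-1}$. The sequence $(f_j)$ satisfies the recurrence with characteristic polynomial $(z-r)^m$. Consequently $T$ maps $(f_j,\dots,f_{j+N-1})^\T$ to $(f_{j+1},\dots,f_{j+N})^\T$. The vector
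$$x=(f_0,\dots,f_{N-1},-f_0,\dots,-f_{N-1})^\T$$
thus satisfies $(P-rI)^mx=0$, whence $W_t^*x=0$, and the first entry of $P^jx$ is $f_j$. Write $\varphi=\phi_\infty(W_t,A^k)$. Since $\|P\|_\infty=1$, we have $\varphi\le1$ and
\begin{equation}\label{fj}
|f_j|\le\varphi/(1-r)\qquad(j\ge k).
\end{equation}
As $k\to\infty$, the pole of $F$ at $1/r$ gives
$$f_k\sim\binom k{m-1}(1-r^2)^{m-1}r^{k-m+1}\sim(1+r)^{m-1}\beta(k,m,r),$$
which proves the first statement.

For the second, Cauchy's estimate on $|z|=r^{-1/2}$ gives $|f_j|\le M^mr^{j/2}$, with $M\ge1$ depending only on $r$. Let $0<\theta<1$ and $R=r^{-\theta/4}$. For $j\ge k$ we take the geometric mean of this estimate and of \eqref{fj}, with weights $\theta$ and $1-\theta$. We obtain
$$(1-r)\Bigl(\frac{R-r}{1-rR}\Bigr)^{m-1}\le(1-r)F(R)\le kR^k+\frac{\varphi^{1-\theta}M^{\theta m}}{1-1/R}\, .$$
The derivative of $(R-r)/(1-rR)$ at $R=1$ is $(1+r)/(1-r)$. Hence this fraction exceeds $R^\xi$ when $\theta$ is small. For such $\theta$ and large $m$, the left side exceeds $kR^k+1$, and so $\varphi^{1-\theta}\ge(1-1/R)M^{-\theta m}$. Let $m\to\infty$ and then $\theta\to0$.
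\end{proof}

\section{Stochastic matrices with a simple dominant eigenvalue}\label{sec:tau}
From now on eigenvalues are counted with multiplicity, $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. We write $\SP(n,r)$ for the set of matrices $A\in\SP$ of order $n$ with $|\lambda_2|\le r$. Together with $\tau_{n-1}$ we consider Dobrushin's coefficient
$$\delta(A)=\tfrac12\max_{j,l}\|A(e_j-e_l)\|_1=1-\min_{j,l}\sum_i\min\{a_{ij},a_{il}\}.$$

\begin{theorem}\label{thm:tau}
For every $\eps>0$ there is $n_0$ such that, for all $n\ge n_0$, all $k$ and all $0<r<1$,
$$\beta(k,n-1,r)\le\sup_{A\in\SP(n,r)}\delta(A^k)\le\sup_{A\in\SP(n,r)}\tau_{n-1}(A^k)\le e^{\eps n}\beta(k,n-1,r).$$
\end{theorem}
\begin{proof}
The matrix $E$ of Proposition \ref{prop:birth}, with $p=1$, has $\frac12\|E^k(e_1-e_n)\|_1=\beta(k,n-1,r)$. This gives the first inequality. For any $G\in\SP$ we have
$$\delta(G)\le\tau_{n-1}(G)=\sum_i\max_j(g_{i1}-g_{ij})\le n\,\delta(G)\le n\,\phi_1(\one,G^\T).$$
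Take $G=A^k$ and apply Theorem \ref{thm:main} to $A^\T$, with $W_1=\one$ and with $\eps/2$ in place of $\eps$.
\end{proof}

Combining this with Lemma \ref{lem:bin}, we obtain the exact worst case of \eqref{lim2} when the power is proportional to the order.

\begin{corollary}
Fix $0<r<1$ and $\xi>0$. If $n\to\infty$ and $k/n\to\xi$, then
$$\sup_{A\in\SP(n,r)}\tau_{n-1}(A^k)^{1/k}\ \longrightarrow\ \begin{cases}1,&\xi(1-r)\le1,\\[4pt] \bigl(\xi(1-r)\bigr)^{1/\xi}\Bigl(\dfrac{\xi r}{\xi-1}\Bigr)^{1-1/\xi},&\xi(1-r)>1,\end{cases}$$
and the same holds for $\delta$.
\end{corollary}

Since Theorem \ref{thm:tau} is uniform in $r$, it also locates the transition when $r$ depends on $n$.

\begin{corollary}\label{cor:time}
Let $0<\eps<1$ and let $n$ be large in terms of $\eps$. Then, for all $k$ and all $0<r<1$,
\begin{enumerate}
\item if $k(1-r)\ge(1+\eps)n$, every $A\in\SP(n,r)$ has $\tau_{n-1}(A^k)\le e^{-\eps^2n/8}$;
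\item if $k(1-r)\le(1-\eps)n$, some $A\in\SP(n,r)$ has $\tau_{n-1}(A^k)\ge\delta(A^k)\ge1-e^{-\eps^2n/8}$.
\end{enumerate}
In particular, every $A\in\SP$ of order $n$ with $\tau_{n-1}(A^k)>e^{-\eps^2n/8}$ satisfies
\begin{equation}\label{lower}
|\lambda_2|\ge1-(1+\eps)\,n/k .
\end{equation}
For each $k\ge n$, this statement becomes false if $1+\eps$ is replaced by $1-2\eps$ in \eqref{lower}.
\end{corollary}
\begin{proof}
A binomial variable $X$ of mean $\mu$ satisfies the Chernoff bounds
$$\PP(X\le\mu-x)\le e^{-x^2/(2\mu)},\qquad\PP(X\ge\mu+x)\le e^{-x^2/(2\mu+2x/3)} .$$
In the first case they give $\beta(k,n-1,r)\le e^{-\eps^2n/4}$, and we use Theorem \ref{thm:tau} with $\eps^2/8$ in place of $\eps$. In the second case, with $x=\eps n/2\ge1$, they give $\beta(k,n-1,r)\ge1-e^{-\eps^2n/8}$, and we use the birth chain. The bound \eqref{lower} is trivial unless its right side is positive, and then it follows from the first case with $r$ equal to that right side. The last claim follows from the second case with $r=1-(1-\eps)n/k$.
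\end{proof}

Recall that the mixing time of $A$ is the least $k$ for which every column of $A^k$ is within total variation distance $\frac14$ of the stationary vector. The largest of these distances lies between $\frac12\delta(A^k)$ and $\delta(A^k)$. Corollary \ref{cor:time} therefore shows that the largest mixing time in $\SP(n,r)$ is
$$(1+o(1))\,\frac n{1-r}\qquad(n\to\infty),$$
uniformly in $r$.

\begin{remark}
For a fixed order the birth chain need not be extremal. The matrix
$$A=\begin{bmatrix}0&0&1/2\\1&0&1/2\\0&1&0\end{bmatrix}$$
has $|\lambda_2|=r=1/\sqrt2$ and $\tau_2(A^2)=\delta(A^2)=1$, whereas $\beta(2,2,r)=1-(1-r)^2<1$. We do not know whether the factor $e^{\eps n}$ in Theorem \ref{thm:tau} can be replaced by a polynomial in $n$.
\end{remark}

\subsection{The linear system for the dominant eigenvector}
Let $G\in\SP$ and $y_i=\min_jg_{ij}$. By \cite[Thm.\ 3.6]{tudisco}, the matrix $M(G)=I-G+y\one^\T$ is nonsingular exactly when $\tau_{n-1}(G)<1$. In that case the stationary vector of $G$ solves the Pagerank-type system $M(G)x=y$. The matrix $G-y\one^\T$ is nonnegative with all column sums equal to $\tau_{n-1}(G)$, so
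$$\|M(G)^{-1}\|_1=\frac1{1-\tau_{n-1}(G)}\, .$$

If $A\in\SP(n,r)$ has no positive row, this system is not available for $A$ itself. One can use $G=A^k$ instead, since it has the same stationary vector, and Corollary \ref{cor:time} tells which power is needed in the worst case. Let $n$ be large in terms of $\eps$. If $k\ge(1+\eps)n/(1-r)$, then $M(A^k)$ is nonsingular for every $A\in\SP(n,r)$, and its inverse has norm at most $(1-e^{-\eps^2n/8})^{-1}$. If instead $k\le(1-\eps)n/(1-r)$, there is $A\in\SP(n,r)$ for which $M(A^k)$ is singular or has an inverse of norm at least $e^{\eps^2n/8}$.

\end{document}
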